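# SHARP HÖLDER EXPONENTS IN THE ENVELOPE THEOREM FOR CONTROL-AFFINE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sussmann's envelope theorem computes the cost along the envelope of a differentiable family of quasi-extremals. We determine how much Hölder continuity can replace differentiability when the other hypotheses are kept. The system and the Lagrangian are smooth and affine in a bounded control, and distances between controls are measured in $L^1$. Every exponent greater than $1/2$ suffices, and for totally singular extremals so does every exponent greater than $1/3$. Both numbers are sharp: we construct minimum time problems, with several inputs and vector fields of degree at most two, for which the theorem fails at exponent exactly $1/2$ and, for totally singular extremals, exactly $1/3$. For polynomial single-input systems, in dimensions eight and nine respectively, it fails at every smaller exponent.

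## §1. Introduction.

Suppose that extremals $\gamma^\alpha$, $0\le\alpha\le1$, issue from one point, and that their terminal points sweep out an envelope $\Delta$. The envelope theorem says that the cost $J$ satisfies

$$J(\gamma^0)+J(\Delta)=J(\gamma^1). \tag{1.1}$$

Sussmann [10], [11] extended this classical identity to Pontryagin extremals, and used it to bound the number of switchings of time-optimal trajectories. The version in [11] assumes nothing about the dependence of the adjoint vector on $\alpha$, and only a weak* form of differentiability for the controls. Since no derivative occurs in (1.1), one might expect continuity in $\alpha$ to be enough, at least for analytic data. We show that it is not, and find the exponents at which the identity breaks down for systems

$$\dot q=f_0(q)+\sum_{i=1}^m u_if_i(q),\qquad u\in U, \tag{1.2}$$

with $U$ compact.

In Theorem 2.1 we prove that differentiability can be replaced by Hölder continuity of $\alpha\mapsto u^\alpha\in L^1$ with any exponent greater than $1/2$. For totally singular extremals, any exponent greater than $1/3$ will do. Our main results say that neither statement can be improved.

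**Theorem 1.1.** *Let $\nu=2$ or $\nu=3$. There exist a system (1.2) on a Euclidean space, with $U$ a product of compact intervals containing $0$ and the $f_i$ polynomial of degree at most two, and normal extremals $(\gamma^\alpha,u^\alpha,\lambda^\alpha,1)$, $\alpha\in[0,1]$, of its minimum time problem, such that:*

1. *all the $\gamma^\alpha$ have the same domain $[0,T]$ and the same initial point;*
2. *the curve $\delta(\alpha)=\gamma^\alpha(T)$ is a trajectory for the control $0$, and $H(\delta(\alpha),\lambda^\alpha(T),1,0)=0$ for all $\alpha$;*
3. *if $\nu=3$, all the extremals are totally singular;*
4. *$\|u^\alpha-u^\beta\|_{L^1}\le C|\alpha-\beta|^{1/\nu}$ for all $\alpha,\beta$.*

**Theorem 1.2.** *Let $\nu=2$ or $\nu=3$. There exist polynomial vector fields $f,g$ on $\mathbb R^{6+\nu}$, and normal extremals of the minimum time problem for*

$$\dot q=f(q)+ug(q),\qquad |u|\le1,$$

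*that have properties 1, 2 and 3, and for which $\alpha\mapsto u^\alpha\in L^1$ is Hölder continuous with every exponent less than $1/\nu$.*

(Here $H$ is the Hamiltonian, and an extremal is *totally singular* if all its switching functions vanish identically. Full definitions are in §2. Property 2 is the tangency condition of [11] that makes $\delta$ an envelope. The duration of $\delta$ is $1$, so for these families (1.1) would read $T+1=T$.)

The earlier envelope theorems known to us all assume some form of differentiability in the parameter; see [9], [10], [11], and [8] for the use of weak differentiability in regular synthesis. The closest counterexamples concern Sard's theorem. Whitney [13] found a function that is not constant on an arc of critical points. In finite dimensions this requires limited smoothness; see [7] for the relation between the smoothness and the size of the critical set. Kupka [4] found a smooth function on Hilbert space with an interval of critical values, taken on a totally disconnected set; see also [5]. Lerario, Rizzi and Tiberio [6] realized Kupka's mechanism in a smooth sub-Riemannian end-point map, disproving the Sard conjecture, and Wang and Zelenko [12] gave an equiregular counterexample. A large set of critical values does not by itself contradict (1.1). Here we need a continuous arc of extremals with the best possible modulus of continuity, and we obtain it with polynomial data.

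The construction sends a closed curve in phase space to a smaller copy of itself, traversed four times, and repeats this infinitely often in finite time. The curve shrinks to a point while $\oint p\,dx$ stays fixed. Two ideas from other fields suggested this. One is the energy cascade behind Onsager's exponent $1/3$ [2], [3]. The other is the observation that expansion can compensate for the contraction of a symplectic form [1].

We do not decide whether the exponents $1/2$ and $1/3$ themselves can occur in single-input counterexamples, and we do not claim that the dimensions are minimal. All our examples contain singular arcs.

## §2. Envelopes of Hölder families.

Consider (1.2) on an open subset $\Omega$ of $\mathbb R^M$, with $U\subset\mathbb R^m$ compact and a Lagrangian $L=L_0+\sum u_iL_i$. The $f_i$ and $L_i$ are of class $C^\infty$. The minimum time problem is the case $L\equiv1$. Write $f(q,u)$ for the right side of (1.2), and put

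$$H(q,\lambda,\lambda_0,u)=\langle\lambda,f(q,u)\rangle+\lambda_0L(q,u).$$

We use the terminology and the signs of [11]. A *quasi-extremal* $\Gamma=(\gamma,u,\lambda,\lambda_0)$ consists of a trajectory $\gamma:[0,T]\to\Omega$ with $T>0$, its measurable control $u$, an absolutely continuous covector $\lambda$, and a constant $\lambda_0$, such that $(\lambda(t),\lambda_0)\neq0$ and, almost everywhere,

$$\dot\lambda=-\frac{\partial H}{\partial q}(\gamma,\lambda,\lambda_0,u),\qquad 0=H(\gamma,\lambda,\lambda_0,u)=\min_{v\in U}H(\gamma,\lambda,\lambda_0,v). \tag{2.1}$$

It is an *extremal* if $\lambda_0\ge0$, and *normal* if $\lambda_0\ne0$. Let

$$H_i(t)=\langle\lambda(t),f_i(\gamma(t))\rangle+\lambda_0L_i(\gamma(t)).$$

We call $\Gamma$ *totally singular* if the switching functions $H_1,\dots,H_m$ vanish identically. By (2.1), $H_0$ then vanishes too.

A family of quasi-extremals $\Gamma^\alpha$, $\alpha\in[0,1]$, with domains $[0,T^\alpha]$, will be called *enveloping* if:

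- all the $\gamma^\alpha$ start at the same point $q_0$;
- $\Gamma^\alpha$ is normal for almost every $\alpha$;
- the cost $J(\alpha)=\int_0^{T^\alpha}L(\gamma^\alpha,u^\alpha)\,dt$ is a Lipschitz function of $\alpha$;
- $\delta(\alpha)=\gamma^\alpha(T^\alpha)$ is a trajectory for a control $v$ such that, for almost every $\alpha$,

$$H\big(\delta(\alpha),\lambda^\alpha(T^\alpha),\lambda_0^\alpha,v(\alpha)\big)=0. \tag{2.2}$$

These are the hypotheses of Theorem 2.1 of [11], with differentiability removed. The *envelope* is the pair $\Delta=(\delta,v)$.

To compare controls with different domains, let $w^\alpha$ equal $(1,u^\alpha)$ on $[0,T^\alpha]$ and $0$ afterwards, and set

$$d(\alpha,\beta)=\|w^\alpha-w^\beta\|_{L^1(0,\infty)}.$$

When $T^\alpha=T^\beta$, this is $\|u^\alpha-u^\beta\|_{L^1}$.

**Theorem 2.1.** *Let $\{\Gamma^\alpha\}$ be an enveloping family. Suppose that, for almost every $\alpha$, one of the following holds as $\beta\to\alpha$:*

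*(a) $d(\alpha,\beta)=o(|\beta-\alpha|^{1/2})$;*

*(b) $\Gamma^\alpha$ is totally singular and $d(\alpha,\beta)=o(|\beta-\alpha|^{1/3})$.*

*Then (1.1) holds.*

PROOF. Put $F_i=(f_i,L_i)$. For $w\in L^1((0,\infty),\mathbb R^{m+1})$, let $E(w)\in\mathbb R^{M+1}$ be the final value of the solution of $\dot\xi=\sum_{i=0}^m w_iF_i(\xi)$, $\xi(0)=(q_0,0)$. The Implicit Function Theorem, applied to the integral equation, shows that $E$ is smooth on an open set containing all the $w^\alpha$. The curve

$$e(\alpha)=E(w^\alpha)=(\delta(\alpha),J(\alpha))$$

is Lipschitz.

Let $E'_\alpha$ be the differential of $E$ at $w^\alpha$, and let $\Lambda^\alpha=(\lambda^\alpha(T^\alpha),\lambda_0^\alpha)$. Extend the functions $H_i^\alpha$ by constants beyond $T^\alpha$. The adjoint equation gives

$$\langle\Lambda^\alpha,E'_\alpha w\rangle=\int_0^\infty\sum_{i=0}^m w_i(t)H_i^\alpha(t)\,dt. \tag{2.3}$$

It suffices to prove that

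$$\langle\Lambda^\alpha,e'(\alpha)\rangle=0\quad\text{for almost every }\alpha. \tag{2.4}$$

Indeed, (2.2) and (2.4) give $\lambda_0^\alpha\big(J'(\alpha)-L(\delta(\alpha),v(\alpha))\big)=0$ almost everywhere, and we can divide by $\lambda_0^\alpha$ and integrate.

Fix $\alpha\in(0,1)$ at which $e$ is differentiable. Write $\Lambda=\Lambda^\alpha$, $\eta=w^\beta-w^\alpha$ and $d=d(\alpha,\beta)$.

In case (a) we use the two-sided argument of [11]. By (2.1) and (2.3), $\langle\Lambda,E'_\alpha\eta\rangle\ge0$. Taylor's formula gives

$$\langle\Lambda,e(\beta)-e(\alpha)\rangle\ge-Cd^2,$$

and $d^2=o(|\beta-\alpha|)$. Letting $\beta$ approach $\alpha$ from each side, we get $\langle\Lambda,e'(\alpha)\rangle=0$.

In case (b), $\Lambda$ annihilates the image of $E'_\alpha$, by (2.3). Each level set of the function $\beta\mapsto\operatorname{rank}E'_\beta$ has at most countably many isolated points. After discarding countably many $\alpha$, we may therefore let $\beta\to\alpha$ through values $\beta\neq\alpha$ at which $E'_\beta$ has the same rank $r$ as $E'_\alpha$.

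Choose $\eta_1,\dots,\eta_r$ such that the $E'_\alpha\eta_i$ are independent. For our $\beta$ close to $\alpha$, the $E'_\beta\eta_i$ form a uniformly independent basis of the image of $E'_\beta$, and $\langle\Lambda,E'_\beta\eta_i\rangle=O(d)$. So the orthogonal projection $\mu$ of $\Lambda$ on the annihilator of that image satisfies $\mu-\Lambda=O(d)$. The trapezoid rule gives

$$e(\beta)-e(\alpha)=\tfrac12(E'_\alpha+E'_\beta)\eta+O(d^3).$$

Since $\Lambda E'_\alpha=0$ and $\mu E'_\beta=0$,

$$\langle\Lambda+\mu,(E'_\alpha+E'_\beta)\eta\rangle=\langle\Lambda-\mu,(E'_\beta-E'_\alpha)\eta\rangle=O(d^3).$$

Thus $\langle\Lambda+\mu,e(\beta)-e(\alpha)\rangle=o(|\beta-\alpha|)$. Dividing by $\beta-\alpha$ and passing to the limit, we again get $\langle\Lambda,e'(\alpha)\rangle=0$. $\square$

**Remark 2.1.** If $F_0,\dots,F_m$ are pointwise independent, the weak* differentiability assumed in [11] implies $d(\alpha,\beta)=O(|\beta-\alpha|)$, by the uniform boundedness principle. For such systems, (a) is therefore a weaker hypothesis. $\square$

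## §3. Cascades.

We first build the examples in discrete time. Points of phase space are written $Z=(x,p)\in\mathbb R^n\times\mathbb R^n$. A *generator* is a polynomial

$$h(x,p)=\langle p,b(x)\rangle+c(x)$$

with $b$ affine. We write $Ze^{th}$ for the point reached from $Z$ at time $t$ by the flow of $\dot x=b(x)$, $\dot p=-\partial h/\partial x$. This flow is complete and preserves $h$. The *action* of a piece of orbit is $\int c(x)\,dt$.

A *curve* will mean a bounded Lipschitz map $\theta\mapsto Z(\theta)$. A *move* replaces a curve $Z(\theta)$ by $Z(\theta)e^{m(\theta)h}$. Here the generator $h$ does not depend on $\theta$, the *mass* $m$ is a bounded Lipschitz function, and we require that, for all $\theta$,

$$m(\theta)\ge0,\qquad h(Z(\theta))\ge0,\qquad m(\theta)\,h(Z(\theta))=0. \tag{3.1}$$

The move is *singular* if $h(Z(\theta))\equiv0$. In that case a mass of variable sign may also be used, since it amounts to two singular moves, with generators $h,-h$ and masses $\max(m,0)$, $\max(-m,0)$. We write $Z\Rightarrow Z'$ if finitely many moves lead from $Z$ to $Z'$.

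A generator has *weight* $\nu$ if $b$ is constant and $c$ is homogeneous of degree $\nu-1$ (possibly zero). Put

$$\kappa=4^{-1/\nu},\qquad D(x,p)=(\kappa x,\kappa^{\nu-1}p).$$

We look for a periodic curve $Z_0$ such that

$$Z_0(\theta)\Rightarrow DZ_0(4\theta). \tag{3.2}$$

For $\nu=2$, take $n=4$ and write phase space as $\Pi_1\oplus\Pi_2\oplus\Pi_3\oplus\Pi_4$, where $\Pi_l$ is the plane of $(x_l,p_l)$. Let $S$ be the $4$-periodic plane curve that is affine between consecutive integers and takes the values

$$(1,1),\quad(1,-1),\quad(-1,-1),\quad(-1,1)$$

at $\theta=0,1,2,3$.

**Lemma 3.1.** *For $\nu=2$, the curve $Z_0=(S,0,0,0)$ satisfies (3.2), with generators of weight $2$.*

PROOF. Let $\omega((x,p),(x',p'))=\langle x,p'\rangle-\langle p,x'\rangle$. For $a\in\mathbb R^8$, the function $h=\omega(a,\cdot)$ is a generator of weight $2$, and $Ze^{th}=Z+ta$. We call $a$ the direction of the move.

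We first use $\Pi_4$ to remove the sign condition on $h$ from (3.1). Let the curve $Z$ and the vector $a$ lie in $\Pi_1\oplus\Pi_2\oplus\Pi_3$, put $\ell=\omega(a,Z)$, and let $m\ge0$ be bounded and Lipschitz. We claim that

$$m\ell\equiv0\quad\text{implies}\quad Z\Rightarrow Z+ma. \tag{3.3}$$

Choose $e,e'\in\Pi_4$ with $\omega(e,e')=1$, and make the following four moves.

| direction | value of the generator | mass | resulting curve |
|---|---|---|---|
| $-e$ | $0$ | $\lvert\ell\rvert$ | $Z-\lvert\ell\rvert e$ |
| $a+e'$ | $\ell+\lvert\ell\rvert$ | $m$ | $Z+ma-\lvert\ell\rvert e+me'$ |
| $e$ | $m$ | $\lvert\ell\rvert$ | $Z+ma+me'$ |
| $-e'$ | $0$ | $m$ | $Z+ma$ |

Each row satisfies (3.1), and this proves (3.3).

Call a $4$-periodic curve $P$ an *isotropic polygon* if it is affine between consecutive points of $\frac14\mathbb Z$ and its vertices $P_i=P(i/4)$ satisfy $\omega(P_i,P_{i+1})=0$. Suppose that such a $P$ lies in the sum of two of the planes $\Pi_1,\Pi_2,\Pi_3$, and that $K$ is a curve in the third. Then

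$$K\Rightarrow K+P\qquad\text{and}\qquad K+P\Rightarrow K. \tag{3.4}$$

To see this, write $P=\sum_{i\bmod16}\varphi_iP_i$, where the $\varphi_i\ge0$ are the periodic piecewise linear hat functions of the grid. We have $\varphi_i\varphi_l\,\omega(P_i,P_l)\equiv0$ for all $i,l$, because $\varphi_i\varphi_l\equiv0$ unless $i$ and $l$ are equal or adjacent. Hence, for every set $I$ of indices,

$$\varphi_i\;\omega\Big(\pm P_i,\;K+\sum_{l\in I}\varphi_lP_l\Big)\equiv0.$$

By (3.3), the terms $\varphi_iP_i$ can be added or removed one at a time. This proves (3.4).

Now let $S^*(\theta)=\frac12S(4\theta)$. For $\theta<\theta'$ in an interval $[i,i+1]$ we have $\omega(S(\theta),S(\theta'))=-2(\theta'-\theta)$. So, for both $S$ and $S^*$, the value of $\omega$ on the images of consecutive points of $\frac14\mathbb Z$ is $-\frac12$. Let a bar denote the reflection $(x,p)\mapsto(x,-p)$, which changes the sign of $\omega$. Then a pair made of one of $S,S^*$ and one of $\bar S,\bar S^*$ is an isotropic polygon. Four applications of (3.4) give

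$$(S,0,0)\Rightarrow(S,\bar S,S^*)\Rightarrow(0,0,S^*)\Rightarrow(S^*,\bar S^*,S^*)\Rightarrow(S^*,0,0),$$

where the zero component in $\Pi_4$ is omitted. Since $D$ is multiplication by $\frac12$, this is (3.2). $\square$

For $\nu=3$, take $n=5$, and write $x=(z_1,z_2,\xi)$ and $p=(p_1,p_2,\eta)$. Both lie in $\mathbb C\times\mathbb C\times\mathbb R$, which has its real Euclidean inner product.

**Lemma 3.2.** *For $\nu=3$, the curve $Z_0$ given by $x=(e^{i\theta},0,0)$, $p=(ie^{i\theta},0,0)$ satisfies (3.2), with singular moves and generators of weight $3$.*

PROOF. We use two operations.

First, if a real component of $p$ vanishes along the curve, it can serve as the generator of a singular move. This adds an arbitrary bounded Lipschitz function to the corresponding component of $x$, and changes nothing else.

Second, suppose that $\xi\equiv\eta\equiv0$, and let $V$ be a real homogeneous cubic in $(z_1,z_2)\in\mathbb R^4$. Then we can add $\nabla V$ to $(p_1,p_2)$ and change nothing else. Since $V$ is a sum of cubes of real linear forms, it suffices to treat $V=\ell^3$, as follows.

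- Use the first operation to make $\xi=\ell$.
- The generator $\xi^2-\ell^2$ now vanishes along the curve. Apply it with mass $\frac32\ell$. This leaves $x$ fixed, adds $3\ell^2\nabla\ell$ to $(p_1,p_2)$, and makes $\eta=-3\xi^2$.
- The generator $\eta+3\xi^2$ now vanishes along the curve. Apply it with mass $-\ell$. This restores $\xi=\eta=0$.

Put $\rho=2^{-1/3}$, and suppose that

$$z_1=re^{i\phi},\qquad p_1=ir^2e^{i\phi},$$

with all other components zero, where $r>0$ is constant and $\phi$ is an integer multiple of $\theta$. Use the first operation to make $z_2=\rho re^{2i\phi}$. Then use the second with $V=\rho^2\operatorname{Im}(\bar z_1^{\,2}z_2)$, the familiar coupling term of the $1:2$ resonance. Because $2\rho^3=1$,

$$\nabla_{z_1}V=-2i\rho^2\bar z_1z_2=-ir^2e^{i\phi},\qquad \nabla_{z_2}V=i\rho^2z_1^2=i(\rho r)^2e^{2i\phi}.$$

So $p_1$ becomes zero, and the first operation lets us set $z_1=0$. We have obtained a curve of the original form, with the indices $1,2$ exchanged and $(r,\phi)$ replaced by $(\rho r,2\phi)$.

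Do this twice, starting from $(r,\phi)=(1,\theta)$. Since $\rho^2=\kappa$, the result is $DZ_0(4\theta)$. $\square$

We now iterate. In either case, let $(h_j,m_j)$, $j=1,\dots,N$, be the generators and the nonnegative masses of the successive moves in (3.2). We call $j$ the *label* of the move. A generator of weight $\nu$ satisfies

$$h\circ D=\kappa^{\nu-1}h,\qquad D(Ze^{th})=(DZ)e^{\kappa th}. \tag{3.5}$$

So, for $\alpha\in[0,1]$ and $k=0,1,\dots$, the generators $h_j$ with masses $\kappa^km_j(4^k\alpha)$ define moves that lead from $D^kZ_0(4^k\alpha)$ to $D^{k+1}Z_0(4^{k+1}\alpha)$. These moves form *stage* $k$.

At the beginning of stage $0$ we put one preliminary move, with label $0$.

- If $\nu=2$, it is trivial: $h_0=0$ and the mass is zero. Note that the $\Pi_1$ component of $Z_0(\alpha)$ is $(1,1-2\alpha)$.
- If $\nu=3$, it starts at the constant curve $Z_0(0)$, and has generator $h_0=\langle p_1,iz_1\rangle-1$ and mass $\alpha$. The flow rotates both $z_1$ and $p_1$, so the move ends at $Z_0(\alpha)$. It is singular, and its action is $-\alpha$.

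The resulting infinite sequence of moves is the *cascade*. From now on, $C$ denotes constants that do not depend on $k,\alpha,\beta$.

**Lemma 3.3.** *The cascade has the following properties.*

*(i) The initial value of $x$ does not depend on $\alpha$, and the orbits of stage $k$ tend uniformly to $0$ as $k\to\infty$.*

*(ii) Each mass $m$ of stage $k$ satisfies $0\le m\le C\kappa^k$ and*

$$|m(\alpha)-m(\beta)|\le C\kappa^k\min(1,4^k|\alpha-\beta|).$$

*(iii) The total action is a constant minus $\alpha$.*

PROOF. Statements (i) and (ii) follow from the construction. By (3.1), $h=0$ on every orbit that is followed for a positive time. If $h$ has weight $\nu$, Euler's identity shows that on such an orbit

$$\frac d{dt}\langle p,x\rangle=\langle p,b\rangle-(\nu-1)c=-\nu c.$$

The actions of the moves after the preliminary one therefore add up to the value of $\langle p,x\rangle/\nu$ at $Z_0(\alpha)$. This is $\frac12-\alpha$ for $\nu=2$, and $0$ for $\nu=3$. Adding the action of the preliminary move gives (iii). $\square$

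## §4. Proof of Theorem 1.1.

Write $h_j=\langle p,b_j(x)\rangle+c_j(x)$ for $j=0,\dots,N$. If each generator is simply given its own input, the minimum condition requires all the $h_j$ to be nonnegative at all times, whereas (3.1) only concerns the one in use. We correct the others by additional state variables.

The state is $(x,y,s,r)\in\mathbb R^n\times\mathbb R\times\mathbb R^{N+1}\times\mathbb R^{N+1}$, and the system is

$$\dot x=\sum_ju_jb_j(x),\qquad \dot y=1-\sum_ju_j\big(c_j(x)+s_jr_j\big),\qquad \dot s_j=u_j',\qquad\dot r_j=u_j''. \tag{4.1}$$

The controls satisfy $0\le u_j\le R$ and $|u_j'|,|u_j''|\le R$, where $R$ will be chosen at the end. The vector fields have degree at most two.

We take $\lambda_0=1$ and $\lambda=(p,-1,0,0)$. Then

$$H=\sum_ju_j\big(h_j(x,p)+s_jr_j\big).$$

Thus (2.1) holds provided that $Z=(x,p)$ follows the Hamiltonian flow of $\sum u_jh_j$ and, for all $j$,

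$$u_js_j=u_jr_j=u_jh_j(Z)=0,\qquad h_j(Z)+s_jr_j\ge0. \tag{4.2}$$

The equalities $u_js_j=u_jr_j=0$ are the adjoint equations for the last two components of $\lambda$. The extremal is totally singular if all the functions $h_j(Z)+s_jr_j$ vanish identically.

Give each move of stage $k$ a time slot of length

$$\ell_k=\kappa^{k(\nu-1)/2},$$

and arrange the slots in order. They fill a bounded interval $[0,T)$. Call the closed middle third of a slot its *active interval*. If the move has label $j$ and mass $m$, set $u_j=3m(\alpha)/\ell_k$ on its active interval. Let $u_j$ be zero outside the active intervals with label $j$. By Lemma 3.3(ii), these controls are bounded.

Starting from the initial curve of the cascade, we obtain a Lipschitz path $Z^\alpha(t)$ that performs the moves in order and ends at $Z^\alpha(T)=0$. Put $G_j(t,\alpha)=h_j(Z^\alpha(t))$. By (3.1), $u_jG_j=0$. By (3.5),

$$|G_j|\le C\ell_k^2\quad\text{during stage }k,\text{ for }j\ge1. \tag{4.3}$$

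Let $s_j(t)$ be the distance from $t$ to the union of the active intervals with label $j$. This function is $1$-Lipschitz and independent of $\alpha$, and $u_js_j=0$. We claim that, for $t$ in stage $k$,

$$s_j(t)<\ell_k/3\quad\text{implies}\quad G_j(t,\alpha)\ge0,\ \text{ with equality if }\nu=3. \tag{4.4}$$

Indeed, the slots adjacent to that of $t$ are longer than $\ell_k/3$. So either the slot of $t$ has label $j$, or an adjacent slot has label $j$ and $t$ lies in the outer third next to it. In both cases $Z^\alpha(t)$ lies on the orbit of a move with generator $h_j$, and (4.4) follows from (3.1).

*The case $\nu=2$.* Put $r_j=Ks_j$, where $K$ is a large constant. Where $s_j<\ell_k/3$, the inequality in (4.2) follows from (4.4). Elsewhere $s_jr_j\ge K\ell_k^2/9$, and it follows from (4.3) and $G_0=0$. So (4.2) holds. The controls $u',u''$ and the functions $s,r$ do not depend on $\alpha$.

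*The case $\nu=3$.* Here $\ell_k=\kappa^k$. On $[0,T)$, put $r_j=-G_j/s_j$ where $s_j>0$, and $r_j=0$ elsewhere. By (4.4), $r_j$ vanishes near each active interval with label $j$. Hence $r_j$ is locally Lipschitz, $u_jr_j=0$, and $G_j+s_jr_j\equiv0$. It remains to estimate

$$u_j''=\dot r_j=-\frac{\dot G_j}{s_j}+\frac{G_j\dot s_j}{s_j^2}. \tag{4.5}$$

On a slot of stage $k$ other than the preliminary one, we have $Z^\alpha(t)=D^k\hat Z(\hat t,4^k\alpha)$. Here $\hat t\in[0,1]$ is the rescaled time, and $\hat Z$ is one of $N$ fixed maps. Both $\hat Z$ and $\partial\hat Z/\partial\hat t$ are bounded, and are Lipschitz in the second variable, uniformly in $\hat t$. For $j\ge1$, it follows that

$$|G_j|\le C\ell_k^2,\qquad|\dot G_j|\le C\ell_k,$$

and that $G_j$ and $\dot G_j$ are Lipschitz in $\alpha$ with constants $C4^k\ell_k^2$ and $C4^k\ell_k$. The same bounds hold for $G_0+1=\langle p_1,iz_1\rangle$, which scales by the smaller factor $\kappa^{3k}$. They also hold on the preliminary slot, after increasing $C$.

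By (4.4), formula (4.5) is needed only on the set where $s_j\ge\ell_k/3$, and this set does not depend on $\alpha$. For $j=0$ we have $s_0\ge1/3$ on this set, because label $0$ occurs only in the first slot. So the constant term of $G_0$ contributes to (4.5) a bounded function independent of $\alpha$. We conclude that, almost everywhere in stage $k$ and for all $j$,

$$|u_j''|\le C,\qquad |u_j''(t,\alpha)-u_j''(t,\beta)|\le C\min(1,4^k|\alpha-\beta|). \tag{4.6}$$

In particular, $r$ extends to a Lipschitz function on $[0,T]$. Its initial value is independent of $\alpha$, since $Z^\alpha(0)$ is. So is its final value, since $r_0(T)=1/s_0(T)$, and $|r_j|\le C\ell_k$ in stage $k$ for $j\ge1$.

*Conclusion of the proof.* In both cases, choose $R$ larger than the bounds on the controls, and let $y(0)=0$. We have constructed normal extremals with properties 1 and 3.

By (4.1) and (4.2), $y(T)$ is $T$ minus the total action. Lemma 3.3(iii) then gives

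$$\delta(\alpha)=\big(0,\ \mathrm{const}+\alpha,\ s(T),\ r(T)\big),\qquad\lambda^\alpha(T)=(0,-1,0,0).$$

This curve is a trajectory of (4.1) for the zero control, and $H=0$ for that control. This is property 2.

Finally, by Lemma 3.3(ii), and by (4.6) when $\nu=3$, the $L^1$ distance between the complete controls for $\alpha$ and $\beta$ is at most

$$C\sum_{k\ge0}4^{-k/\nu}\min(1,4^k|\alpha-\beta|).$$

Split the sum where $4^k|\alpha-\beta|$ passes $1$. Each part is a geometric sum bounded by $C|\alpha-\beta|^{1/\nu}$. This is property 4. $\square$

## §5. Proof of Theorem 1.2.

A single input must now select the generator as well as supply the mass. The selection is made by the subsystem

$$\dot s_1=u,\qquad\dot s_2=2s_1,\qquad\dot s_3=4s_1^3. \tag{5.1}$$

The functions $A_\pm=s_2\mp s_1^2$ and $B_\pm=s_3\mp s_1^4$ are constant when $u=\pm1$. For $i,j\in\{0,\dots,N\}$, define the polynomials

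$$Q=A_+^2+2B_+,\qquad P_i=(i+3)A_-^2-2(i+1)B_-,\qquad \chi_j=\Big(Q\prod_{i\ne j}P_i\Big)^2.$$

A *loop* with label $j$ and size $\tau>0$ starts at $s=0$ and consists of the five arcs below, where $\tau'=\tau\sqrt{j+2}$. The constants in each row follow from those in the preceding row, since $A_--A_+=2s_1^2$ and $B_--B_+=2s_1^4$.

| motion of $s_1$ | $u$ | constants | consequence |
|---|---|---|---|
| $0\to-\tau$ | $-1$ | $A_-=B_-=0$ | all $P_i=0$ |
| $-\tau\to\tau'$ | $1$ | $A_+=-2\tau^2$, $B_+=-2\tau^4$ | $Q=0$ |
| $\tau'\to-\tau'$ | $-1$ | $A_-=2(j+1)\tau^2$, $B_-=2(j+1)(j+3)\tau^4$ | $P_i=8(j+1)(j-i)\tau^4$ |
| $-\tau'\to\tau$ | $1$ | $A_+=-2\tau^2$, $B_+=-2\tau^4$ | $Q=0$ |
| $\tau\to0$ | $-1$ | $A_-=B_-=0$ | all $P_i=0$ |

The loop ends at $s=0$. At the midpoint of the third arc we have $s_1=0$, so the control $u=0$ keeps $s$ fixed there. We allow a *pause* at this point, of any length $\varepsilon\ge0$.

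Since the $\chi_i$ are squares, the table shows that each $\chi_i$ vanishes, together with its differential, along the whole loop, with the sole exception of $\chi_j$ on the third arc. At the pause point, $Q=8(j+1)(j+2)\tau^4$. Hence at that point

$$\chi_j=C_j\tau^{8(N+1)},\qquad C_j>0.$$

Our system consists of (5.1) and

$$\dot x=(1+u)\sum_i\chi_i(s)b_i(x),\qquad\dot y=1-(1+u)\sum_i\chi_i(s)c_i(x), \tag{5.2}$$

with $|u|\le1$. The state $(x,y,s)$ has dimension $n+4=6+\nu$. With $\lambda_0=1$ and $\lambda=(p,-1,0)$, the Hamiltonian is

$$H=(1+u)\varphi,\qquad\varphi=\sum_i\chi_i(s)h_i(x,p),$$

and $\varphi$ is the switching function. Let $p$ solve $\dot p=-\partial H/\partial x$.

During a loop with label $j$, the point $Z=(x,p)$ is at rest except in the pause, where it follows the flow of $h_j$ with speed $C_j\tau^{8(N+1)}$. So the loop performs a move with label $j$ and mass $m$ if we choose

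$$\varepsilon(\alpha)=\frac{m(\alpha)}{C_j\tau^{8(N+1)}}. \tag{5.3}$$

We check (2.1) for such a loop. We have $\varphi=\chi_jh_j\ge0$ by (3.1), and $\varphi\equiv0$ if the move is singular. On the third arc, $(1+u)h_j=0$ almost everywhere: outside the pause $u=-1$, and a pause of positive length has $m>0$, hence $h_j=0$. It follows that, almost everywhere on the loop,

$$(1+u)\varphi=0,\qquad(1+u)\sum_ih_i\,d\chi_i=0.$$

The first equality and $\varphi\ge0$ give the minimum condition. The second says that the zero $s$-component of $\lambda$ satisfies its adjoint equation. The equation for the $y$-component is trivial. All these conditions also hold while the system waits at $s=0$ with $u=0$.

Now start from the initial curve of the cascade, with $y=0$ and $s=0$, and perform the moves by successive loops. In stage $k$ use the size $\tau=(k+1)^{-2}$. Put $N'=16(N+1)$. By (5.3) and Lemma 3.3(ii), the pauses of stage $k$ are no longer than

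$$\bar\varepsilon_k=C(k+1)^{N'}\kappa^k.$$

After each loop, wait at $s=0$ for the time $\bar\varepsilon_k-\varepsilon(\alpha)$. Each move then occupies a slot that does not depend on $\alpha$, and the total length $T$ of the slots is finite. The state and the covector are bounded and have bounded derivatives. They therefore extend to $[0,T]$, with $Z(T)=0$ and $s(T)=0$.

These are normal extremals with properties 1 and 3. As in §4, $y(T)$ is $T$ minus the total action, so

$$\delta(\alpha)=(0,\ \mathrm{const}+\alpha,\ 0),\qquad\lambda^\alpha(T)=(0,-1,0).$$

Since all the $\chi_i$ vanish at $s=0$, property 2 follows.

Within one slot, a change of $\alpha$ only shifts the four jumps of $u$ that follow the pause, and their sizes add up to $6$. The slot therefore contributes at most $6|\varepsilon(\alpha)-\varepsilon(\beta)|$ to $\|u^\alpha-u^\beta\|_{L^1}$. For $0<\vartheta<1/\nu$, the inequality $\min(1,t)\le t^\vartheta$ gives

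$$\|u^\alpha-u^\beta\|_{L^1}\le C\sum_{k\ge0}(k+1)^{N'}4^{-k/\nu}\min(1,4^k|\alpha-\beta|)\le C|\alpha-\beta|^\vartheta\sum_{k\ge0}(k+1)^{N'}4^{-k(1/\nu-\vartheta)}.$$

The last series converges, and the proof is complete. $\square$

**Remark 5.1.** In all the examples, $\gamma^\alpha(0)$ and $\lambda^\alpha(T)$ are independent of $\alpha$. By Gronwall's inequality, the trajectories and the covectors satisfy, in the uniform norm, the same Hölder estimates as the controls. So the families are continuous in the sense of [11], and imposing the same regularity on the adjoint vector would not restore (1.1). $\square$

**Remark 5.2.** Prolong $\gamma^\alpha$ along $\delta$ up to $\delta(1)$, keeping the covector constant. The switching functions keep their values at time $T$, so the result is still a normal extremal. We obtain an arc of normal extremals, with the same Hölder exponents for the distance $d$, that all join the same two points and have durations $T+1-\alpha$. $\square$
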